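# Competing with the best search algorithm for causal DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational data determine a causal directed acyclic graph (DAG) only up to Markov equivalence, and the remaining edge directions must be learned by intervening. Adaptive intervention algorithms are usually compared with a verifier who already knows the DAG, and a logarithmic loss is then unavoidable. Choo and Shiragur proposed comparing instead with the best algorithm that does not know the DAG. We study this benchmark for atomic interventions, measuring cost in the worst case over the given equivalence class.

For recovering the whole DAG, we give a deterministic polynomial time algorithm that is within a factor of 7 of the best deterministic algorithm on every essential graph. A randomized variant is within a constant factor of the best randomized algorithm. The best previous ratio on general graphs was $O(\log n)$. For recovering an arbitrary set $T$ of target edges under arbitrary vertex costs, we determine the deterministic approximation threshold. A greedy algorithm achieves ratio $1+\ln|T|$, and ratio $(1-\varepsilon)\ln|T|$ is impossible in polynomial time unless $\mathsf P=\mathsf{NP}$.

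## 1 Introduction

Experiments such as gene knockouts and randomized trials settle causal directions that observation leaves open. They are expensive, so each one should be chosen in light of the earlier results. We study this task under faithfulness, causal sufficiency and ideal atomic interventions.

Under these assumptions the task is combinatorial. The edges oriented by observational data can be deleted from the essential graph [HB12, CS23a], which leaves a chordal graph $G=(V,E)$ on $n$ vertices. The ground truth is an unknown member $D$ of the set $\mathcal D(G)$ of acyclic orientations of $G$ without v-structures. Intervening on a vertex reveals its parents, which we call the *answer*. An edge is *oriented* once all members of $\mathcal D(G)$ consistent with the answers agree on it.

**Definition 1 (Search problem).** Given $G$, target edges $T\subseteq E$ and positive rational vertex costs $w$, intervene adaptively until every edge of $T$ is oriented. The case $T=E$ is *full search*, and the general case is *subset search*.

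**Definition 2 (Optimal search cost).** Let
$$\mathrm{OPT}_{\det}(G,T,w)=\min_{\mathcal A}\ \max_{D\in\mathcal D(G)}\mathrm{cost}(\mathcal A,D),$$
where $\mathcal A$ ranges over all deterministic search algorithms, with no limit on computation. Define $\mathrm{OPT}_{\rm rand}$ likewise, using the expected cost of randomized algorithms that always orient $T$. For full search with unit costs, write $\mathrm{OPT}_{\det}(G)$ and $\mathrm{OPT}_{\rm rand}(G)$.

Most known guarantees refer to the *verification number*, the cost of orienting $T$ when $D$ is known in advance. For full search with unit costs, the best possible ratio against it is $\Theta(\log n)$ [CSB22]. For deterministic subset search, Choo and Shiragur [CS23a] showed that the ratio can be $\Omega(n)$. They concluded by suggesting that one should compete with the best algorithm that does not know the ground truth.

Their follow-up work [CS23b] uses the largest verification number in the equivalence class as a proxy for this benchmark. The proxy can be far below the optimum. It equals 1 on a path, where search needs $\Theta(\log n)$ interventions. It also equals 1 on the hard instances of [CS23a], where deterministic search needs $\Omega(n)$. We compete with the optimum itself.

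### 1.1 Our contributions

#### 1.1.1 Full search

We give polynomial time constant-factor approximations to both $\mathrm{OPT}_{\det}(G)$ and $\mathrm{OPT}_{\rm rand}(G)$ for every $G$ (Theorem 13). To our knowledge, no $o(\log n)$ ratio was known for either benchmark on general essential graphs. The guarantees extend to orienting the edges within a given number of hops of a vertex (Corollary 14).

The obstacle to dynamic programming is that search can reach exponentially many subproblems, and one intervention can split a subproblem into many. We show that a constant-factor overhead confines the search to polynomially many subproblems. On these we compute a potential that both lower bounds the optimum and selects the next intervention.

#### 1.1.2 Subset search

For arbitrary targets and costs, we give a polynomial time $(1+\ln|T|)$-approximation to $\mathrm{OPT}_{\det}$ (Theorem 16). This is optimal, including the leading constant, unless $\mathsf P=\mathsf{NP}$ (Theorem 17). Deterministic subset search is therefore strictly harder to approximate than full search.

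The table lists what earlier guarantees imply for our benchmarks. Those guarantees were proved against verification numbers, and ours do not replace them in that role.

| Problem | Benchmark | Earlier ratio | This paper |
|---|---|---|---|
| Full search, unit costs | deterministic | $O(\log n)$ [CSB22] | $7$ |
| Full search, unit costs | randomized | $O(\log n)$ [CSB22] | $86$ |
| Full search, any costs | deterministic | $O(\log^2 n)$ [CS23b] | $1+\ln\lvert E\rvert$ |
| Subset search, any costs | deterministic | vertex cover number of $T$, for unit costs [CS23a] | $1+\ln\lvert T\rvert$, tight |

### 1.2 Organization

Section 2 collects notation, known facts and related work. Section 3 states our results, and Section 4 develops the full search algorithm. The remaining proofs are in Appendix A.

## 2 Preliminaries and related work

### 2.1 Basic graph definitions

We identify a vertex set with the subgraph it induces. The set $N(C)$ consists of the vertices outside $C$ with a neighbor in $C$, and $\omega(H)$ is the clique number of $H$. We write $\mathrm{Pa}(v)$ and $\mathrm{Des}(v)$ for parents and proper descendants, with square brackets when $v$ is included.

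An acyclic orientation belongs to $\mathcal D(G)$ exactly when every parent set is a clique. In particular, $D[H]\in\mathcal D(H)$ for every $H\subseteq V$. An arc $x\to y$ is *covered* if $\mathrm{Pa}(y)=\mathrm{Pa}[x]$. Reversing a covered arc gives another member of $\mathcal D(G)$ [Chi95].

**Fact 3 ([RTL76, GRE84, BP93]).** Let $H$ be connected and chordal.

1. Every lexicographic breadth-first search order is a topological order of a member of $\mathcal D(H)$. Such an order can begin with any ordering of any clique.
2. $H$ has at most $|H|$ maximal cliques. They form a *clique tree*, in which the cliques containing any given vertex form a subtree.
3. Given nonnegative vertex weights, one can efficiently find a maximal clique $K$ such that each component of $H-K$ carries at most half the weight. The same holds for weights on maximal cliques, where a component carries the weight of the cliques that meet it.

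In item 3, $K$ is a centroid of the clique tree. We call it a *balanced clique*.

Let $t(G)$ be the number of vertices of $G$ minus its number of maximal cliques.

**Fact 4 ([PSS22]).** For every $D\in\mathcal D(G)$, each maximal clique equals $\mathrm{Pa}[u]$ for exactly one vertex $u$. Orienting all of $D$ takes at least $t(G)/2$ interventions.

### 2.2 Interventions and chain partitions

Let $R(D,Q)$ be the set of edges oriented by intervening on each vertex of $Q$. The *chain components* are the connected components of $(V,E\setminus R(D,Q))$. Every intervened vertex is a singleton component.

**Definition 5 (Chain partition).** A chain partition is an ordered partition $(H_1,\dots,H_s)$ of $V$ into connected sets such that, for each $i$, all vertices of $H_i$ have the same neighbors in $H_1\cup\dots\cup H_{i-1}$, and these neighbors form a clique. A DAG *respects* the partition if all edges between parts point forward.

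The members of $\mathcal D(G)$ that respect a chain partition are obtained by choosing a member of each $\mathcal D(H_i)$ independently.

**Fact 6 ([HB12]; [CS23a, Theorem 7]).** The chain components can be ordered into a chain partition. The members of $\mathcal D(G)$ consistent with the answers are exactly those that respect it.

Thus no edge inside a chain component $H$ is oriented. An intervention in $H$ acts as an intervention on the instance $H$ with ground truth $D[H]$, and it leaves the other components unchanged. When we analyze such an intervention, $\mathrm{Pa}$, $\mathrm{Des}$ and $N$ refer to $H$. Chain components can be computed in polynomial time with the Meek rules [Mee95].

### 2.3 Hasse diagrams

**Fact 7 ([GSKB18]; [CS23a, Lemmas 4 and 8, Theorem 10]).** Let $G$ be connected and $D\in\mathcal D(G)$.

1. $R(D,Q)=\bigcup_{v\in Q}R(D,v)$.
2. The Hasse diagram, or transitive reduction, of $D$ is a rooted tree.
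3. For each arc $x\to y$, the vertices $v$ with $xy\in R(D,v)$ form a directed path in this tree that contains $x$ and ends at $y$.

We write $p(z)$ for the tree parent of $z$. It is the last vertex of the clique $\mathrm{Pa}(z)$, so $\mathrm{Pa}(z)\subseteq\mathrm{Pa}[p(z)]$. Every chain component is connected in the tree, because a directed path cannot leave a component and return to it.

### 2.4 Related work

On a tree, full search amounts to finding a hidden root, for which optimal worst-case strategies are known [OP06]. Greenewald et al. [GKS+19] gave a 2-approximation on trees under a prior. Beyond trees, logarithmic guarantees were obtained in [SMG+20] for a restricted class and in [CSB22] in general. Zhang, Squires and Uhler [ZSU21] obtained a logarithmic ratio against the worst-case optimum for the related causal matching problem.

Shiragur, Zhang and Uhler [SZU23] gave a randomized algorithm for unit-cost subset search with ratio $O(\log n\log\omega(G))$ against the verification number. We borrow from them the split into descendants and non-descendants, and the idea of intervening on a random vertex of a balanced clique.

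Our potential is in the spirit of Littlestone's dimension and his optimal learning algorithm [Lit88]. Spending extra queries to keep subproblem boundaries small is an idea from search trees on trees [BCI+20, BK22].

Greedy minimax rules were proposed by He and Geng [HG08] and by Hauser and Bühlmann [HB14]. For $T=E$ and unit costs, our greedy rule is the single-vertex rule of [HB14]. Its analysis follows the pattern of greedy covering [Chv79, GB10, YT22], with Lemma 15 as the ingredient specific to causal graphs.

## 3 Results

### 3.1 The effect of one intervention

Consider an intervention on a vertex $v$ of a chain component $H$. We call $A=H\setminus\mathrm{Des}[v]$ its *top*.

**Lemma 8.** $\mathrm{Des}[v]$ is the component of $H-\mathrm{Pa}(v)$ that contains $v$. The top is empty if $\mathrm{Pa}(v)=\emptyset$, and otherwise it is one of the new chain components.

Fix a clique $K$ containing $v$. Define the *anchor* of $x\in H$ by $X(x)=\{x\}$ if $x\in K$, and by $X(x)=N(C)$ if $x$ lies in the component $C$ of $H-K$. Anchors are nonempty subsets of $K$. Since $\mathrm{Pa}(v)$ is a clique, it meets at most one component of $H-K$. We call that component *active*.

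**Lemma 9.**

1. If $C$ is active, then $\mathrm{Pa}(v)\cap K\subsetneq N(C)$.
2. If $x$ is not in an active component, then $x\in A$ if and only if $X(x)\subseteq\mathrm{Pa}(v)$.

The next notion lets us pay separately for the interventions that leave anything unresolved outside the top.

**Definition 10 (Productive intervention).** A vertex $u$ of a chain component $H$ is *open* if it has a parent in $H$ and $\mathrm{Pa}[u]\cap H$ is not a maximal clique of $H$. Otherwise it is *closed*. An intervention is *productive* if it closes an open vertex.

**Lemma 11.** Closed vertices stay closed, so every execution has at most $t(G)$ productive interventions. After an unproductive intervention on $v\in H$:

1. every chain component inside $\mathrm{Des}[v]$ is a singleton;
2. every maximal clique of $A$ with at least two vertices is a maximal clique of $H$.

### 3.2 Full search

**Lemma 12.** Let $*\in\{\det,\mathrm{rand}\}$. Every chain partition of $G$ satisfies $\mathrm{OPT}_*(G)\ge\sum_i\mathrm{OPT}_*(H_i)$. Moreover, $\mathrm{OPT}_{\det}(G)\ge t(G)$ and $\mathrm{OPT}_{\rm rand}(G)\ge t(G)/2$.

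Our main result is the following.

**Theorem 13.** There are polynomial time algorithms for full search with the following guarantees, for every chordal graph $G$ and every $D\in\mathcal D(G)$.

1. A deterministic algorithm uses at most $3\,\mathrm{OPT}_{\det}(G)+4\,t(G)\le7\,\mathrm{OPT}_{\det}(G)$ interventions.
2. A randomized algorithm uses at most $86\,\mathrm{OPT}_{\rm rand}(G)$ interventions in expectation.

The theorem also covers the local discovery task considered in [CS23a].

**Corollary 14.** The ratios 7 and 86 hold for unit-cost subset search when $T$ is the edge set induced by the vertices within a given distance of a given vertex of $G$.

### 3.3 Subset search with vertex costs

The least informative answers at different vertices may contradict one another. The next lemma shows that this does not weaken the adversary.

**Lemma 15.** Choose an arbitrary DAG $D_v\in\mathcal D(G)$ for each $v\in V$. Then there is a set $Q\subseteq V$ with
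$$w(Q)\le\mathrm{OPT}_{\det}(G,T,w)\qquad\text{and}\qquad T\subseteq\bigcup_{v\in Q}R(D_v,v).$$

Let $U$ be the current set of unoriented target edges. Let $\gamma(v)$ be the minimum of $|R(D',v)\cap U|$ over the DAGs $D'$ consistent with the answers so far. The *greedy algorithm* repeatedly intervenes on a vertex maximizing $\gamma(v)/w(v)$.

**Theorem 16.** The greedy algorithm can be implemented in polynomial time. For $T\ne\emptyset$ and every ground truth, it costs at most $(1+\ln|T|)\cdot\mathrm{OPT}_{\det}(G,T,w)$.

**Theorem 17.** Fix $0<\varepsilon<1$. Unless $\mathsf P=\mathsf{NP}$, no deterministic polynomial time algorithm has worst-case cost at most $(1-\varepsilon)\ln|T|\cdot\mathrm{OPT}_{\det}(G,T,w)$ on all instances with $|T|$ sufficiently large. This holds even for unit costs.

## 4 A constant-factor algorithm for full search

The algorithm has two phases. The first reduces all cliques to logarithmic size, so that an intervention has only polynomially many possible answers. The second follows a potential computed by dynamic programming. Assume $n\ge2$, and set
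$$t=t(G),\qquad\lambda=1+\log_{4/3}n,\qquad L=10\lambda .$$

### 4.1 Removing large cliques

Let $H$ be a chain component with $\omega(H)>L$. Its *level* is the smallest number $k=L(8/7)^j$, with $j\ge1$ an integer, such that $k\ge\omega(H)$. A maximal clique of $H$ is *big* if it has more than $7k/8$ vertices. Let $b\ge1$ be the number of big cliques.

Take a balanced clique $K$ for unit weights on the big cliques. Each big clique $B\ne K$ meets exactly one component $C_B$ of $H-K$, and we put $X_B=N(C_B)$. If $K$ itself is big, put $X_K=K$. A **reduction step** is the following single intervention.

- If every $X_B$ has size at least $3k/4$, intervene on a vertex of $K$ that lies in $X_B$ for as many $B$ as possible.
- Otherwise, intervene on any vertex of a smallest $X_B$.

**Lemma 18.** If a reduction step is unproductive, its top has at most $3b/4$ maximal cliques of size greater than $7k/8$.

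**Lemma 19.** If reduction steps are applied until every chain component has clique number at most $L$, then at most $t$ of them are unproductive.

### 4.2 A computable potential

Each remaining component $G_0$ is now treated as a fresh instance.

An *outcome* of a connected set $H$ is the collection of chain components produced by one intervention on the instance $H$, under some ground truth. It is determined by a vertex and a clique of parents. Hence $H\subseteq G_0$ has at most $n^22^L=n^{O(1)}$ outcomes.

Let $\mathcal S$ contain the sets reachable from $G_0$ by passing to a member of an outcome at most four times. This family can be listed in polynomial time. It contains every chain component obtainable from $G_0$ with at most four interventions.

We define an integer $g(H)$ by induction on $|H|$. Put $g(H)=0$ if $|H|\le1$ or $H\notin\mathcal S$. Otherwise let
$$m(H)=\max_{\text{outcomes }\mathcal O\text{ of }H}\ \sum_{H'\in\mathcal O}g(H').$$
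A possibly empty set $A$ is *tight* if it is the top of some possible intervention on $H$ and $g(A)=m(H)$. A *pivot* is a probability distribution $q$ on $H$ with $q(A)\ge4/5$ for every tight $A$. In the deterministic version only point masses are allowed, so a pivot is a vertex common to all tight sets. Set
$$g(H)=\begin{cases}m(H)&\text{if a pivot exists,}\\ m(H)+1&\text{otherwise.}\end{cases}$$
All values and pivots can be computed in polynomial time, using linear programming in the randomized version.

**Lemma 20.** In the deterministic version, $g(H)\le\mathrm{OPT}_{\det}(H)$. In the randomized version, $g(H)\le5\,\mathrm{OPT}_{\rm rand}(H)$.

A **main step** on a chain component $H\in\mathcal S$ with $|H|\ge2$ is the following single intervention.

- If there is no pivot, intervene on any vertex of $H$.
- Otherwise, in the deterministic version, intervene on the pivot.
- Otherwise, in the randomized version, take a balanced clique $K$ for the pivot $q$. Fix a vertex $a(x)\in X(x)$ for each $x\in H$, draw $x\sim q$, and intervene on $a(x)$.

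The step *succeeds* if its top satisfies $g(A)\le g(H)-1$.

**Lemma 21.** For every ground truth, a deterministic main step succeeds, and a randomized main step succeeds with probability at least $1/4$.

### 4.3 Keeping boundaries small

It remains to keep the search inside $\mathcal S$. We use the Hasse tree of $D[G_0]$ and consider only interventions made on the instance $G_0$. An intervened vertex $z$ is a *cut* if $p(z)$ was in the same chain component as $z$ just before the intervention. The *boundary* of a chain component $H$ is
$$\partial H=\{z: z\text{ is a cut and }p(z)\in H\}.$$
The algorithm can compute boundaries, since $p(z)$ lies in the last chain component that meets the known clique $\mathrm{Pa}(z)$. An intervention on $v\in H$ distributes $\partial H$ among the new components. It also adds $v$ to the boundary of the top, if the top is nonempty.

**Lemma 22.** A chain component $H$ with $|H|\ge2$ and $|\partial H|\le3$ belongs to $\mathcal S$.

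Call $H$ *crowded* if $|H|\ge2$ and $|\partial H|=3$. A **cleanup** of a crowded component with $\partial H=\{z_1,z_2,z_3\}$ proceeds as follows.

1. Choose $x_i\in\mathrm{Pa}(z_i)\cap H$ for each $i$, and take a balanced clique $K$ for the multiset $\{x_1,x_2,x_3\}$.
2. Renumber so that the anchors $X_i=X(x_i)$ satisfy $|X_1|\le|X_2|\le|X_3|$.
3. Intervene on any $v_1\in X_1$. If the resulting top is crowded, also intervene on any $v_2\in X_2$.

**Lemma 23.** No boundary exceeds size three during a cleanup. If a crowded component inside $H$ remains afterwards, the cleanup contained a productive intervention.

### 4.4 The algorithm and its analysis

**Algorithm 1 (full search).**

1. While some chain component has clique number greater than $L$, apply a reduction step to it.
2. For each resulting component $G_0$, compute $\mathcal S$ and $g$. Repeat the following until $G_0$ is fully oriented:
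   - if there is a crowded component, clean it up;
   - otherwise, apply a main step to any component with at least two vertices.

*Proof of Theorem 13.* Each step takes polynomial time and intervenes on a new vertex, so the algorithm orients $G$ in polynomial time.

Main steps are applied only to components with at most two cuts. By Lemma 23, boundaries therefore never exceed size three. By Lemma 22, every non-singleton component of the second phase lies in the relevant family $\mathcal S$. The definition of $m$ then shows that the sum of $g$ over the current components never increases. Let $\Gamma=\sum_{G_0}g(G_0)$ be its initial value, which is determined by $D$.

Let $\pi_1,\pi_2,\pi_3$ count the productive interventions in reduction steps, main steps and cleanups, respectively. Lemma 11 gives $\pi_1+\pi_2+\pi_3\le t$. By Lemma 19, the first phase uses at most $t+\pi_1$ interventions.

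Let $M$ be the number of main steps. The components produced by one intervention share at most four cuts, so at most one of them is crowded. Each cleanup therefore directly follows either a main step or, by Lemma 23, a cleanup containing a productive intervention. There are at most $M+\pi_3$ cleanups, each with at most two interventions. The total number of interventions is at most
$$t+\pi_1+3M+2\pi_3.\tag{1}$$

By Lemma 11(1), a successful unproductive main step lowers the sum of $g$ by at least one. So at most $\Gamma+\pi_2$ main steps succeed.

In the deterministic version all main steps succeed, so (1) is at most $3\Gamma+4t$. By Lemmas 12 and 20, both $\Gamma$ and $t$ are at most $\mathrm{OPT}_{\det}(G)$.

In the randomized version each main step succeeds with conditional probability at least $1/4$, so $\mathbb E[M]\le4(\Gamma+\mathbb E[\pi_2])$. The expectation of (1) is then at most $12\Gamma+13t$. By Lemmas 12 and 20, this is at most $(60+26)\,\mathrm{OPT}_{\rm rand}(G)$. ∎

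## 5 Conclusion and discussion

The logarithmic loss in full search comes from the verification benchmark. Against the best algorithm with the same information, a constant factor is achievable in polynomial time on every essential graph. For deterministic subset search a logarithmic loss remains, and it is computational.

Our constant-factor guarantees assume unit costs, and we do not know whether they extend to arbitrary costs. The threshold for subset search concerns deterministic algorithms, and the randomized threshold is open. We have not optimized the constants, and the running time of Algorithm 1 is a polynomial of large degree. A practical version, and an extension to interventions on several vertices, would both be valuable.

## Appendix A: Deferred proofs

### A.1 The effect of one intervention

*Proof of Lemma 8.* An edge between $x\in A$ and $y\in\mathrm{Des}[v]$ is directed $x\to y$. If $y\ne v$, let $y'$ precede $y$ on a directed path from $v$. Both $x$ and $y'$ are parents of $y$, so they are adjacent, and hence $x\to y'$. Repeating this gives $x\in\mathrm{Pa}(v)$. Since $\mathrm{Des}[v]$ is connected and avoids $\mathrm{Pa}(v)$, the first claim follows.

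If $\mathrm{Pa}(v)=\emptyset$, then $v$ is the root of the Hasse tree and $A=\emptyset$. Otherwise $A$ is a subtree containing the root, and by Fact 7(3) the intervention orients no arc inside it. For an arc $x\to y$ leaving $A$, we showed that $x\in\mathrm{Pa}(v)$. So $v$ lies on the tree path from $x$ to $y$, and the arc is oriented. Thus $A$ is a chain component. ∎

*Proof of Lemma 9.* A parent of $v$ in $C$ is adjacent to every vertex of $\mathrm{Pa}[v]\cap K$, including $v$. This proves item 1.

Item 2 is immediate for $x\in K$. Suppose $x$ lies in an inactive component $C$. Then $C$ avoids $\mathrm{Pa}(v)$, so it is connected to $v$ in $H-\mathrm{Pa}(v)$ exactly when $N(C)\not\subseteq\mathrm{Pa}(v)$. Now apply Lemma 8. ∎

*Proof of Lemma 11.* Let $H'\subseteq H$ be a new component and let $u\in H'$. All vertices of $H'$ have the same parents outside $H'$. Therefore:

(∗) If a vertex of $H'$ extends the clique $\mathrm{Pa}[u]\cap H'$, then it also extends $\mathrm{Pa}[u]\cap H$.

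So a vertex that is open in $H'$ was open in $H$. By Fact 4, at most $t(G)$ vertices are open initially.

For item 1, suppose $H'\subseteq\mathrm{Des}[v]$ has at least two vertices, and let $u$ be the source of $D[H']$. Then $u\neq v$, so $u$ has a parent in $H$. It also has a neighbor in $H'$, so by (∗) it was open. It is now closed, and the intervention was productive.

For item 2, Fact 4 shows that the clique equals $\mathrm{Pa}[u]\cap A=\mathrm{Pa}[u]\cap H$ for some $u\in A$. This vertex is now closed, so it was closed before. It has a parent in $H$, so the clique is maximal in $H$. ∎

### A.2 Lower bounds

We use the following *restriction principle*. Confine the ground truth to the DAGs that respect a chain partition, and fix it on all parts except $H_i$. Answers outside $H_i$ are then fixed, and an answer inside $H_i$ is equivalent to the answer in $D[H_i]$. So, for any algorithm that orients the edges of $H_i$, its interventions inside $H_i$ form a full search algorithm for $H_i$.

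By the minimax theorem, each $H$ has a *hard distribution* on $\mathcal D(H)$. Under it, every deterministic search algorithm has expected cost at least $\mathrm{OPT}_{\rm rand}(H)$.

*Proof of Lemma 12.* In the deterministic case, the adversary commits to respecting the partition and plays an optimal adversary strategy separately in each part. This forces $\mathrm{OPT}_{\det}(H_i)$ interventions in $H_i$, for all $i$ at once. In the randomized case, draw the parts independently from their hard distributions. Apply the restriction principle to each part, conditioned on the others, and sum.

The bound $\mathrm{OPT}_{\rm rand}(G)\ge t(G)/2$ follows from Fact 4. For the deterministic bound, root a clique tree of each connected component and list the cliques with parents before children. Remove from each clique the vertices of its parent. The remaining sets are nonempty and partition $V$. By the subtree property, the earlier neighbors of any vertex in such a set are exactly the removed vertices. This gives a chain partition into cliques, with one part per maximal clique.

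A clique on $s$ vertices needs $s-1$ interventions, because the adversary can place each intervened vertex after all those not yet intervened on. Summing over the parts gives $t(G)$. ∎

*Proof of Corollary 14.* Let $W$ be the ball that induces $T$. A lexicographic breadth-first search from its center lists $W$ first. Thus $W$, followed by the other vertices as singletons, is a chain partition. By the restriction principle, the optimum for $(G,T)$ is at least the full search optimum for $W$. Run Algorithm 1 on $W$. ∎

*Proof of Lemma 20.* Let $c=1$ in the deterministic version and $c=5$ in the randomized version. We use induction on $|H|$, and may assume $H\in\mathcal S$ and $|H|\ge2$. Outcomes are chain partitions, so Lemma 12 gives $m(H)\le c\,\mathrm{OPT}(H)$. This settles the case where a pivot exists. If $m(H)=0$, then $g(H)\le1\le\mathrm{OPT}(H)$.

Suppose now that $m(H)\ge1$ and no pivot exists. Every tight set $A$ is nonempty, and $\mathrm{OPT}(A)\ge m(H)/c$ by induction. It is connected, and it is closed under taking parents in some member of $\mathcal D(H)$. So $A$, followed by singletons in topological order, is a chain partition of $H$.

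In the deterministic version, the first intervention of an optimal algorithm lies outside some tight set $A$. By the restriction principle, some ground truth forces a further $\mathrm{OPT}_{\det}(A)$ interventions inside $A$. Hence $\mathrm{OPT}_{\det}(H)\ge1+m(H)$.

In the randomized version, $\max_q\min_Aq(A)<4/5$, where $A$ ranges over the tight sets. By the minimax theorem, there is a distribution on tight sets with $\Pr[x\in A]<4/5$ for every $x\in H$. Draw $A$ from it, draw $D[A]$ from the hard distribution of $A$, and let $D$ respect the partition above.

The first intervention of any deterministic algorithm lies outside $A$ with probability more than $1/5$. Conditioned on $A$, the algorithm makes at least $m(H)/5$ interventions inside $A$ in expectation. Hence $\mathrm{OPT}_{\rm rand}(H)\ge(1+m(H))/5$. ∎

### A.3 Removing large cliques

Every level satisfies $k>L>16$.

*Proof of Lemma 18.* By Lemma 11(2), it suffices to find $b/4$ big cliques that are not contained in $A$. The clique $K$ contains $v$, so $K\not\subseteq A$. By Lemma 9(2), a big clique $B\ne K$ is not contained in $A$ if $C_B$ is inactive and $X_B\not\subseteq\mathrm{Pa}(v)$. At most $b/2$ big cliques meet the active component.

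*Case 1: every $X_B$ has size at least $3k/4$.* Since $|K|\le k$, averaging shows that $v\in X_B$ for at least $3b/4$ big cliques $B$. At least $b/4$ of these avoid the active component, and they are not contained in $A$.

*Case 2: $v\in X_B$, where $X_B$ is smallest and $|X_B|<3k/4$.* Here $B\ne K$. If $C_B$ is active, Lemma 9(1) gives $|\mathrm{Pa}(v)\cap K|<|X_B|$. Then no $X_{B'}$ is contained in $\mathrm{Pa}(v)$, so at least $b/2$ big cliques are not contained in $A$.

Suppose instead that $C_B$ is inactive. We show that the step is productive. Lemma 9(2) gives $C_B\subseteq\mathrm{Des}(v)$. Let $y$ be the source of $D[C_B]$, and let $u$ be the last vertex of $B$. Since $B$ meets $C_B$, we have $u\in\mathrm{Des}[y]$. Also,
$$|\mathrm{Pa}(y)|\le|X_B|<3k/4<|B|-1\le|\mathrm{Pa}(u)|.$$
So the in-degree increases along some arc $p(z)\to z$ of the tree path from $y$ to $u$. As $\mathrm{Pa}(z)\subseteq\mathrm{Pa}[p(z)]$, this arc is covered. Both its ends lie in $\mathrm{Des}(v)$, so reversing it does not change the answer at $v$, and it stays unoriented. By Lemma 11(1), the step is productive. ∎

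*Proof of Lemma 19.* Fix a level $k$. The components of level $k$ that occur during the phase form a forest under inclusion, and each receives one reduction step.

We first count the leaves. Applying Fact 4 to a DAG that begins with a maximum clique shows that $t(H)\ge\omega(H)-1$. A component $H$ of level $k$ therefore has
$$t(H)-1\ge\omega(H)-2\ge3k/4$$
open vertices, all of which were open initially. The leaves are disjoint, so there are at most $4t/(3k)$ of them.

Now follow a path from a root to a leaf. The number of big cliques starts at most $n$ and stays at least one. It never increases, because distinct maximal cliques of an induced subgraph extend to distinct maximal cliques of the graph. After an unproductive step the path can continue only into the top, where Lemma 18 shrinks this number by a factor of $3/4$. So the path contains at most $\lambda$ unproductive steps.

Summing over leaves and levels bounds the number of unproductive steps by
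$$\frac{4t\lambda}{3L}\sum_{j\ge1}(7/8)^j=\frac{28t\lambda}{3L}\le t.\qquad∎$$

### A.4 Main steps and cleanups

*Proof of Lemma 21.* Every top satisfies $g(A)\le m(H)$, so the step succeeds if there is no pivot. Otherwise it suffices to show that $A$ is not tight. In the deterministic version, the pivot belongs to every tight set but not to $A$.

In the randomized version, let $q'$ be the distribution of $a(x)$ on $K$. Call $v\in K$ *early* if $q'(\mathrm{Pa}(v)\cap K)\le1/4$. The ground truth orders $K$ linearly, and the early vertices form a prefix of $q'$-mass at least $1/4$.

Suppose the intervened vertex $v$ is early. By Lemma 9(2), every $y\in A$ either lies in the active component or has $a(y)\in\mathrm{Pa}(v)$. Thus $q(A)\le1/2+1/4<4/5$, and $A$ is not tight. ∎

*Proof of Lemma 22.* The set $H$ is a subtree of the Hasse tree, say with root $s$, and it contains no intervened vertex. Let $u^*$ be the lowest intervened proper ancestor of $s$, if there is one. Put $Q'=\partial H\cup\{u^*\}$, omitting $u^*$ if it does not exist. As $|Q'|\le4$, it suffices to show that $H$ is a chain component after intervening on $Q'$ alone.

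Consider a tree arc $p(z)\to z$ with exactly one end in $H$. Let $u$ be the vertex whose intervention first oriented this arc. By Fact 7, $u$ orients the arc on its own, and $u$ is either $z$ or an ancestor of $z$.

- If $u=z$, then $z\notin H$, so $p(z)\in H$. The arc was unoriented just before this intervention, so $z\in\partial H$.
- Otherwise $u$ is a proper ancestor of $z$ outside $H$, and hence a proper ancestor of $s$. Then $u^*$ exists and lies on the tree path from $u$ to $z$. By Fact 7(3), it orients the arc.

So $Q'$ orients every such arc. The chain component under $Q'$ that contains $H$ is connected in the tree and has no oriented edge inside it. It therefore equals $H$. ∎

*Proof of Lemma 23.* Say that index $i$ *survives* a vertex $v\in K$ if $x_i\in H\setminus\mathrm{Des}[v]$. The vertex $p(z_i)$ is $x_i$ or a child of $x_i$. So $z_i$ can pass to the boundary of the top only if $i$ survives.

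Each component of $H-K$ contains $x_i$ for at most one index $i$. Lemma 9 and the ordering of the anchors give two observations.

(a) If $x_i$ lies in the active component of $v$, then no $j>i$ survives $v$. Indeed, $x_j$ is not in that component, and $|\mathrm{Pa}(v)\cap K|<|X_i|\le|X_j|$.

(b) If $v\in X_i$ and $i$ survives $v$, then $x_i$ lies in the active component of $v$, because $X_i\not\subseteq\mathrm{Pa}(v)$.

Let $A$ be the top after $v_1$. By (a) and (b), if index 1 survives then indices 2 and 3 do not. Hence $|\partial A|\le3$, with equality only if $\partial A=\{v_1,z_2,z_3\}$.

Suppose $A$ is crowded. Index 3 survived $v_1$, so by (a) the vertex $x_2$ is not in the active component of $v_1$. Index 2 also survived, so Lemma 9(2) gives $X_2\subseteq\mathrm{Pa}(v_1)$. Thus $v_2\in A$ is a parent of $v_1$, and the second top is $A'=H\setminus\mathrm{Des}[v_2]$. We have $p(v_1)\in\mathrm{Des}[v_2]$, so $v_1\notin\partial A'$. By (a) and (b), applied to $v_2$ in $H$, at most one of the indices 2 and 3 survives $v_2$. Hence $|\partial A'|\le2$.

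In every case the final top is not crowded. Components other than tops only inherit cuts, so they have at most three. If one of them is crowded, it is not a singleton, and the intervention that created it was productive by Lemma 11(1). ∎

### A.5 Subset search

*Proof of Lemma 15.* Run an optimal deterministic algorithm against the following adversary. When the algorithm intervenes on a vertex $v$ of the current chain component $H$, the adversary answers according to a consistent DAG whose restriction to $H$ is $D_v[H]$. Such a DAG exists by Fact 6. The newly oriented edges are $R(D_v[H],v)$.

We claim that $R(D_v[H],v)\subseteq R(D_v,v)$. If an edge $e$ of $H$ is not in $R(D_v,v)$, then some $D'\in\mathcal D(G)$ has the same parents at $v$ as $D_v$ and reverses $e$. Its restriction $D'[H]$ shows that $e\notin R(D_v[H],v)$.

Let $Q$ be the set of intervened vertices at termination. Every target edge was oriented at some step, so $T\subseteq\bigcup_{v\in Q}R(D_v,v)$. All answers are consistent with a single DAG, so $w(Q)\le\mathrm{OPT}_{\det}(G,T,w)$. ∎

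*Proof of Theorem 16.* **Cost.** Write $\mathrm{OPT}=\mathrm{OPT}_{\det}(G,T,w)$. At any step, apply Lemma 15 with each $D_v$ attaining the minimum in $\gamma(v)$. This gives a set $Q$ with $w(Q)\le\mathrm{OPT}$ and $\sum_{v\in Q}\gamma(v)\ge|U|$.

The greedy vertex therefore satisfies $w(v)\le\mathrm{OPT}\cdot\gamma(v)/|U|$. Let $U'$ be the set of target edges still unoriented after this intervention. Then $|U|-|U'|\ge\gamma(v)$, so
$$w(v)\le\mathrm{OPT}\sum_{j=|U'|+1}^{|U|}\frac1j .$$
Summing over all steps gives at most $(1+\ln|T|)\,\mathrm{OPT}$.

**Running time.** To compute $\gamma(v)$, work in the chain component $H$ of $v$. By Fact 3(1), the possible answers are exactly the sets $P\subseteq K\setminus\{v\}$, where $K$ ranges over the at most $n$ maximal cliques containing $v$.

Fix $K$ and an edge $e=xy$ of $H$. Let $f_e(P)$ be 1 if the answer $P$ leaves $e$ unoriented, and 0 otherwise. We claim that either $f_e\equiv1$ or, for all $P$,
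$$f_e(P)=\mathbf 1\big[X(x)\cup X(y)\subseteq P\big]+\mathbf 1\big[P\cup\{v\}\subseteq N(x)\cap N(y)\big].\tag{2}$$

Take a DAG $D'\in\mathcal D(H)$ whose order begins with $P$, then $v$, then the rest of $K$. No component is active. By Lemma 9(2), the first condition says that $e$ lies in the top, and then $e$ is unoriented.

Under the second condition, both $P,v,x,y$ and $P,v,y,x$ begin topological orders of members of $\mathcal D(H)$, so $e$ is again unoriented. In this case $x$ and $y$ are children of $v$, so the two conditions are mutually exclusive.

Conversely, suppose $e$ lies in a new chain component $H'$ other than the top. There are two cases.

- If $H'$ contains a vertex of $K$, then $P\cup\{v\}$ consists of parents of that vertex outside $H'$. These are also parents of $x$ and $y$, so the second condition holds.
- If $H'$ avoids $K$, then some $D''\in\mathcal D(H)$ differs from $D'$ only inside $H'$ and reverses $e$. In neither DAG does an arc enter $K$ from outside, so $K$ can be reordered arbitrarily in both. Hence $f_e\equiv1$.

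This proves the claim. Each indicator in (2) is a supermodular function of $P$. So $\sum_{e\in U\cap E(H)}(1-f_e(P))$ is submodular and can be minimized in polynomial time [GLS81]. The smallest value over all $K$ is $\gamma(v)$. ∎

*Proof of Theorem 17.* For every fixed $\delta>0$, it is NP-hard to approximate set cover with $\ell$ elements within a factor $(1-\delta)\ln\ell$ [DS14].

Given an instance, let $K$ index its sets, and let $S_i\subseteq K$ be the nonempty collection of sets containing element $i$. A cover is a subset of $K$ that meets every $S_i$. Let $\tau$ be the minimum size of a cover. By deleting redundant elements, we may assume that $S_i\not\subseteq S_j$ for $i\ne j$.

Make $K$ a clique. For each $i$, add a vertex $x_i$ adjacent to $S_i$ and a vertex $y_i$ adjacent only to $x_i$. The resulting graph is chordal. Use unit costs and the target edges $x_iy_i$, so that $\tau\le|T|\le\ell$.

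*The optimum is at most $\tau+1$.* Intervene on a minimum cover. If an intervened vertex of $S_i$ points to $x_i$, then $x_i\to y_i$ is forced. It therefore suffices to show that at most one $x_i$ has a child in $K$, since one more intervention then finishes the search.

Suppose $x_i\to v$ for some $v\in S_i$. Let $a\in S_i$ and $b\in K\setminus S_i$. The absence of v-structures forces $v\to b$. If $b\to a$, it also forces $a\to x_i$, which gives the closed directed walk $x_i\to v\to b\to a\to x_i$. So $a\to b$, and $S_i$ is a prefix of the order on $K$. Any two prefixes are nested, so this happens for at most one $i$.

*A search algorithm yields a cover.* Simulate the algorithm with answers taken from an order that lists $K$, then the $x_i$, then the $y_i$. Place each newly intervened vertex of $K$ after all vertices of $K$ not yet intervened on, and before those intervened on earlier.

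Suppose no vertex of $S_i\cup\{x_i,y_i\}$ has been intervened on. Moving $y_i,x_i,S_i$, in this order, to the front gives a DAG without v-structures that has the same answers and reverses $x_iy_i$. So the algorithm must intervene in every set $S_i\cup\{x_i,y_i\}$. Replacing each intervened $x_i$ or $y_i$ by a member of $S_i$ gives a cover no larger than the number of interventions.

An algorithm as in the theorem thus finds a cover of size at most $(1-\varepsilon)(\tau+1)\ln\ell$. For $\tau\ge2/\varepsilon$, this is at most $(1-\varepsilon/2)\,\tau\ln\ell$. Instances with $\tau$ bounded by a constant, which include those with bounded $|T|$, can be solved exactly by enumeration. By [DS14], it follows that $\mathsf P=\mathsf{NP}$. ∎
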